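\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tm}{\mathit{tm}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\Reg}{\mathit{Reg}}

\title{Approximating the Optimal Intrusion Detection Time\\ with Finite Memory: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Defender patrols a finite strongly connected graph with positive integer traversal times, while an Attacker watches and may attack one target.
The damage is the positive cost of the target multiplied by the time until detection.
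Kla\v{s}ka, Ku\v{c}era, Musil, and \v{R}eh\'{a}k (AAMAS 2022) proved that some Defender's strategy minimizes the worst-case expected damage, and that finite-memory strategies come arbitrarily close to this minimum.
We give a short, self-contained proof of both results.
It works with vectors of expected hitting times, examines only one move at a time, and obtains finite memory by rounding these vectors.
It also shows that, for a fixed patrolling graph with $k$ targets, $O(\varepsilon^{-k})$ memory elements suffice for relative error $\varepsilon\in(0,1]$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

In \emph{adversarial patrolling}, a Defender commits to a randomized way of moving through a graph. An Attacker who knows this strategy and sees the moves then decides when and where to strike.
Kla\v{s}ka, Ku\v{c}era, Musil, and \v{R}eh\'{a}k~\cite{KKMR22} introduced the variant in which the damage grows linearly until the Defender reaches the attacked target.
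Their main theorem states that \emph{regular} (finite-memory) strategies approach the best value $\Val$ achievable by arbitrary history-dependent strategies. This justifies searching only among regular strategies in synthesis algorithms.

The proof in~\cite[Theorems~3.1 and~3.2]{KKMR22} operates on the infinite tree of a strategy.
It constructs an optimal strategy by a diagonal argument over all histories, and shows that this strategy stays optimal after every history of positive probability.
It then discretizes the probabilities and folds the tree at repeated subtrees of large height.
Since an attack may last arbitrarily long, exponential tail bounds on the detection time have to be derived and carried through both modifications.

Our proof records much less about a strategy: its initial vertex and, for each target, the expected time needed to get there.
A set of such records is a \emph{certificate} if it satisfies two inequalities concerning a single move, and every certificate can be played as a strategy.
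The limits of the records of nearly optimal strategies form a bounded certificate, which gives an optimal strategy at once.
To make this certificate finite, we multiply all expected times by $1+1/n$ and round them up to multiples of $1/n$.
Every move takes at least one time unit, so the multiplication creates a slack of at least $1/n$ per move, and this pays for the rounding.
No diagonal argument, folding, or tail estimate is needed.

\smallskip\noindent
\textbf{The contribution} is an elementary proof of the following statements, for every patrolling graph in the sense of~\cite{KKMR22} (see Section~\ref{sec-model}).
\begin{itemize}
\item The Defender has an optimal strategy (Theorem~\ref{thm-optimal}).
\item For every integer $n\geq 1$, some regular strategy has value at most $(1+1/n)\Val$. It has rational probabilities, deterministic memory updates, and, for a fixed graph with target set $T$, only $O(n^{|T|})$ memory elements (Theorem~\ref{thm-regular}).
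\end{itemize}
The existence and approximation results are those of~\cite{KKMR22}. We add the simpler argument and the explicit memory bound.

\subsection{Related work}

For attacks with deadlines, Br\'{a}zdil et al.~\cite{BHKRA15} proved that optimal strategies and $\varepsilon$-optimal finite-memory strategies exist when all edges have unit length.
They build the latter from \emph{closed sets of characteristics}, which list the probabilities of visiting each target within each number of steps up to the largest deadline.
These sets are the closest precursor of our certificates.
The deadline model with general edge lengths is treated by folding in~\cite{KKMR21}.
For linear damage, later work such as~\cite{KMR25} refers to~\cite{KKMR22} for the approximation theorem, and we know of no other proof.

Two ideas come from discounted repeated games.
Certificates are an analogue of the \emph{self-generating} sets of continuation payoffs of Abreu, Pearce, and Stacchetti~\cite{APS90}.
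Obtaining a finite automaton by identifying nearby continuation payoffs goes back to Kalai and Stanford~\cite{KS88}; see also~\cite{BC10}.
In that setting, discounting keeps the errors from accumulating. Here, the positive traversal times take over this role.

We also reuse two observations of~\cite{KKMR22}, both proved below in the form needed.
The averaging in~\eqref{eq-squeeze} is a one-move version of their argument that continuations of an optimal strategy are optimal.
Bounding the value by the worst single attack, as at the end of Lemma~\ref{lem-play}, appears in their Theorem~4.1.
Finally, the induction in Lemma~\ref{lem-play} is the textbook argument for the minimality of mean hitting times~\cite[Theorem~1.3.5]{Norris}.

\section{The Model}
\label{sec-model}

We recall the model of~\cite{KKMR22}. The symbols $\Nset$ and $\Nset_+$ stand for the non-negative and the positive integers. Expectations take values in $[0,\infty]$, and $0\cdot\infty=0$.

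\subsection{Terrain model}

A \emph{patrolling graph} $G=(V,T,E,\tm,\alpha)$ consists of a finite strongly connected directed graph $(V,E)$ with $E\neq\emptyset$, a non-empty set $T\subseteq V$ of \emph{targets}, \emph{traversal times} $\tm\colon E\to\Nset_+$, and \emph{costs} $\alpha\colon T\to(0,\infty)$.
A \emph{history} is a non-empty finite path, and a \emph{walk} is an infinite path. Both may repeat vertices.

\subsection{Defender and Attacker}

A \emph{Defender's strategy} $\gamma$ maps each history $h$ to a probability distribution $\gamma(h)$ on the successors of the last vertex of $h$.
Together with an initial vertex $v$, it generates a random walk. We write $\Exp^{\gamma,v}$ for the corresponding expectation.

The Attacker learns each move as soon as it begins. Thus, an \emph{observation} is a history $v_1,\ldots,v_{j+1}$ with $j\geq1$, seen at the moment when the Defender leaves $v_j$ for $v_{j+1}$.
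An \emph{Attacker's strategy} $\pi$ prescribes for each observation either waiting or attacking a specified target. It attacks at most once along any walk.

\subsection{Protection value}

Suppose that, along a walk $v_1,v_2,\ldots$, the strategy $\pi$ attacks $\tau$ upon observing $v_1,\ldots,v_{j+1}$.
The \emph{damage} $\calD^\pi$ is then $\alpha(\tau)\sum_{i=j}^{m-1}\tm(v_i,v_{i+1})$, where $m$ is the first index after $j$ with $v_m=\tau$.
The damage is $\infty$ if there is no such $m$, and it is $0$ on walks without an attack. Put
\[
\Val(\gamma,v)=\sup_\pi\Exp^{\gamma,v}[\calD^\pi],\qquad
\Val(\gamma)=\min_v\Val(\gamma,v),\qquad
\Val=\inf_\gamma\Val(\gamma).
\]
A strategy attaining the infimum is \emph{optimal}. Repeating a closed path through all vertices shows that $\Val<\infty$.

\section{Finite-memory Defender's strategies}
\label{sec-regular}

Fix a patrolling graph $G$.
A \emph{regular} strategy $\sigma$ gives each vertex $v$ a number $\mem(v)\in\Nset$ of memory elements, and specifies a Markov chain on the pairs $(v,m)$ with $1\leq m\leq\mem(v)$ whose transitions follow the edges of $G$.
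It is \emph{unambiguous} if the current pair and the next vertex determine the next pair.
The value $\Val(\sigma)$ is defined as above, with the minimum taken over initial pairs.

Our only tool is the following notion. Informally, a pair $(v,y)$ is a promise, made at $v$, to reach each target $\tau$ in expected time at most $y_\tau$.

\begin{definition}
Let $0\leq c<\infty$. A non-empty set $K\subseteq V\times[0,\infty)^T$ is a \emph{$c$-certificate} if every $(v,y)\in K$ has a \emph{witness}.
A witness consists of a distribution $p$ on the successors of $v$, with support $U$, and a pair $(u,y^u)\in K$ for each $u\in U$, such that
\begin{align}
\sum_{u\in U}p(u)\big(\tm(v,u)+y^u_\tau\big)&\leq y_\tau
 &&\text{for all }\tau\in T\setminus\{v\},\tag{C1}\label{C1}\\
\alpha(\tau)\big(\tm(v,u)+y^u_\tau\big)&\leq c
 &&\text{for all }\tau\in T,\ u\in U.\tag{C2}\label{C2}
\end{align}
\end{definition}

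Condition~\eqref{C1} says that the promise is kept, and~\eqref{C2} says that an immediate attack causes expected damage at most $c$.

\begin{lemma}
\label{lem-play}
If $K$ is a $c$-certificate, then some Defender's strategy has value at most $c$.
If $K$ is finite, this strategy can be chosen regular and unambiguous, with one memory element at $v$ for each $(v,y)\in K$, and with the probabilities of any chosen witnesses.
\end{lemma}

\begin{proof}
Fix a witness for each element of $K$, and start in any element.
In $(v,y)$, the Defender draws $u$ from $p$, moves to $u$, and continues from $(u,y^u)$.
The history determines the current element, so this defines a strategy (extended arbitrarily to histories that cannot occur). For finite $K$, it has the stated form.

Fix a target $\tau$. Starting from $(v,y)$, let $t_k(v,y)$ be the expected time until the Defender is at $\tau$ or has made $k$ moves, whichever happens first.
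Then $t_k(v,y)=0$ if $k=0$ or $v=\tau$. Otherwise,
\[
t_k(v,y)=\sum_{u\in U}p(u)\big(\tm(v,u)+t_{k-1}(u,y^u)\big).
\]
Induction and~\eqref{C1} give $t_k(v,y)\leq y_\tau$ for all $k$ and all $(v,y)\in K$.
By monotone convergence, the expected time to reach $\tau$ from $(v,y)$ is at most $y_\tau$. (Walks that miss $\tau$ count with time $\infty$, because $\tm\geq1$.)

Now condition on an observation of positive probability whose last move leads from $(v,y)$ to $(u,y^u)$.
Attacking $\tau$ at this observation causes expected damage at most $\alpha(\tau)(\tm(v,u)+y^u_\tau)$, which is at most $c$ by~\eqref{C2}.
The observations at which a given $\pi$ attacks define countably many disjoint events, and $\calD^\pi=0$ outside them. Hence, the expectation of $\calD^\pi$ is at most $c$.
\end{proof}

\begin{lemma}
\label{lem-limit}
There is a $\Val$-certificate $K$ such that $y_\tau\leq\Val/\alpha(\tau)$ for all $(v,y)\in K$ and $\tau\in T$.
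\end{lemma}

\begin{proof}
For a strategy $\gamma$ started in $v$, let $Y(\gamma,v)\in[0,\infty]^T$ be the vector of expected times to reach the targets, where $Y_\tau(\gamma,v)=0$ if $\tau=v$.
Let $\gamma'$ describe the behavior after the first move: $\gamma'(h)=\gamma(vh)$ if $vh$ is a history, and $\gamma'(h)=\gamma(h)$ otherwise.
With $u$ ranging over the successors of $v$, conditioning on the first move gives
\begin{equation}
\label{eq-first}
Y_\tau(\gamma,v)=\sum_u\gamma(v)(u)\big(\tm(v,u)+Y_\tau(\gamma',u)\big)
\qquad\text{for }\tau\neq v.
\end{equation}
On seeing that the first move leads to $u$, the Attacker can attack any target immediately. It can also wait and then use any strategy against the walk that starts in $u$.
The supremum of the conditional expected damage over these options is
\[
M(\gamma,u)=\max\Big\{\max_{\tau\in T}\alpha(\tau)\big(\tm(v,u)+Y_\tau(\gamma',u)\big),\ \Val(\gamma',u)\Big\}\ \geq\ \Val.
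\]
The options can be chosen separately for each $u$, so
\begin{equation}
\label{eq-attack}
\Val(\gamma,v)\geq\sum_u\gamma(v)(u)\,M(\gamma,u).
\end{equation}

Let $K$ consist of all $(v,y)\in V\times[0,\infty]^T$ for which there are strategies $\gamma_1,\gamma_2,\ldots$ with
\begin{equation}
\label{eq-K}
\Val(\gamma_i,v)\to\Val\qquad\text{and}\qquad Y(\gamma_i,v)\to y.
\end{equation}
This set is non-empty because $V$ is finite and $[0,\infty]^T$ is compact.
By~\eqref{eq-first} and~\eqref{eq-attack}, we have $\alpha(\tau)Y_\tau(\gamma_i,v)\leq\Val(\gamma_i,v)$, and hence $y_\tau\leq\Val/\alpha(\tau)$.

To find a witness for $(v,y)\in K$, take a sequence as in~\eqref{eq-K}.
After passing to a subsequence, $\gamma_i(v)$ converges to a distribution $p$, and $Y(\gamma_i',u)$ converges to some $y^u\in[0,\infty]^T$ for each of the finitely many successors $u$.
Let $U$ be the support of $p$.
Subtracting $\Val$ from~\eqref{eq-attack} leaves a sum of non-negative terms on the right, so each of them satisfies
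\begin{equation}
\label{eq-squeeze}
0\ \leq\ \gamma_i(v)(u)\,\big(M(\gamma_i,u)-\Val\big)\ \leq\ \Val(\gamma_i,v)-\Val\ \to\ 0.
\end{equation}
Thus, $M(\gamma_i,u)\to\Val$ for every $u\in U$.
The first entry of the maximum defining $M$ now gives~\eqref{C2} with $c=\Val$.
The second entry gives $\Val(\gamma_i',u)\to\Val$, and therefore $(u,y^u)\in K$.
Finally, apply~\eqref{eq-first} to $\gamma_i$, discard the non-negative terms with $u\notin U$, and let $i\to\infty$. This gives~\eqref{C1}.
\end{proof}

\begin{theorem}
\label{thm-optimal}
In every patrolling graph, the Defender has an optimal strategy.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-play} to the certificate of Lemma~\ref{lem-limit}.
\end{proof}

\begin{theorem}
\label{thm-regular}
In every patrolling graph, the class $\Reg$ of regular strategies satisfies
\[
\inf_{\sigma\in\Reg}\Val(\sigma)=\Val.
\]
More precisely, for each $n\in\Nset_+$ there is an unambiguous $\sigma\in\Reg$ with rational probabilities such that
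\[
\Val(\sigma)\leq\Big(1+\frac1n\Big)\Val
\qquad\text{and}\qquad
\mem(v)\leq\prod_{\tau\in T}\left(1+\left\lceil\frac{(n+1)\Val}{\alpha(\tau)}\right\rceil\right)
\quad\text{for all }v\in V.
\]
\end{theorem}

\begin{proof}
Put $\lambda=1+1/n$ and $f(t)=\lceil(n+1)t\rceil/n$, so that $\lambda t\leq f(t)<\lambda t+1/n$.
Since traversal times are at least $1$, every edge $(v,u)$ and every $t\in[0,\infty)$ satisfy
\begin{equation}
\label{eq-round}
\tm(v,u)+f(t)<\lambda\big(\tm(v,u)+t\big).
\end{equation}
Take $K$ from Lemma~\ref{lem-limit}, and let $K_n=\{(v,f(y)):(v,y)\in K\}$, where $f$ acts on each coordinate.
Each $f(y_\tau)$ has the form $j/n$ for an integer $0\leq j\leq\lceil(n+1)\Val/\alpha(\tau)\rceil$.
Hence, $K_n$ is finite, and the stated product bounds the number of its elements at any vertex.

We claim that $K_n$ is a $(\lambda\Val)$-certificate.
Write a given element as $(v,f(y))$ for some $(v,y)\in K$. Take a witness of $(v,y)$, keep its distribution $p$, and replace each $(u,y^u)$ with $(u,f(y^u))\in K_n$.
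By~\eqref{eq-round}, condition~\eqref{C2} holds with $c=\lambda\Val$. Condition~\eqref{C1} holds as well, since for $\tau\neq v$,
\[
\sum_{u\in U}p(u)\big(\tm(v,u)+f(y^u_\tau)\big)
\ <\ \lambda\sum_{u\in U}p(u)\big(\tm(v,u)+y^u_\tau\big)
\ \leq\ \lambda y_\tau\ \leq\ f(y_\tau).
\]
These finitely many inequalities are strict, and~\eqref{C2} depends on $p$ only through $U$. We may therefore replace $p$ with a sufficiently close rational distribution with support $U$.
Lemma~\ref{lem-play} now yields the required $\sigma$, and letting $n\to\infty$ gives $\inf_{\sigma\in\Reg}\Val(\sigma)\leq\Val$.

Conversely, consider any regular $\sigma$ with any initial pair. The conditional distributions of the next vertex given the history form a general strategy with the same distribution of walks. Hence, $\Val(\sigma)\geq\Val$.
\end{proof}

\section{Conclusion}
\label{sec-concl}

To play optimally, the Defender needs to remember only its position and one real number per target. Storing these numbers on a grid of step $1/n$ increases the value by a factor of at most $1+1/n$.
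The argument establishes existence and does not supply an efficient synthesis algorithm, and its memory bound is exponential in the number of targets.
It also does not decide whether a regular strategy can always attain $\Val$ exactly.

\end{document}
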